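\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ov}{\operatorname{ov}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\tW}{\tilde W}

\begin{document}
\title{A Trichotomy for Secure Identification over Memoryless Wiretap Channels with Infinite Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Trichotomy for Secure Identification}
\institute{}
\maketitle

\begin{abstract}
The dichotomy theorem of Ahlswede and Zhang says that the secure identification capacity of a finite wiretap channel is zero or the Shannon capacity $C$ of the main channel. It has been extended to particular continuous channels whose identification capacity equals $C$ even without secrecy. We consider all memoryless wiretap channels with standard Borel alphabets and no average cost constraint. We prove that the secure identification capacity is always $0$, $C$ or $\infty$, and that it is zero exactly when the secrecy capacity is zero. No regularity is assumed, and the wiretapper's channel may have infinite capacity. For Gaussian wiretap channels with countably many antennas or frequencies, bounded gain to the legitimate receiver, and an average or peak power constraint, we prove the same trichotomy and decide between the three cases by an explicit spectral criterion. In particular, secrecy is not always free in identification: it can reduce an infinite capacity to exactly $C$ although the secrecy capacity is positive.
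\end{abstract}

\section{Introduction}
\subsection{Motivation}
In identification, introduced by Ahlswede and Dueck \cite{AD}, a receiver tests whether one message of his choice was sent. Over a finite memoryless channel, the number of messages can be doubly exponential in the blocklength, and the best second-order exponent $C_{ID}$ equals the Shannon capacity $C$ \cite{AD,HV}. Ahlswede and Zhang \cite{AZ} added a wiretapper. They showed that the secure identification capacity $C_{SID}$ is $C$ if the secrecy capacity $C_S$ is positive, and zero otherwise. Secrecy thus costs nothing whenever it is possible at all.

Labidi, Deppe and Boche \cite{LDB} asked what remains of this for continuous channels, where the wiretapper's resolution is unlimited. They proved the dichotomy for the scalar Gaussian wiretap channel and proposed continuous-time channels and secure multi-antenna identification for further study. The dichotomy is also known for the discrete-time Poisson channel \cite{Poisson} and for classical-quantum channels \cite{BDW}; see the survey \cite{Survey}.

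For the Gaussian and Poisson channels, the upper bound is obtained by dropping the secrecy requirement and using $C_{ID}=C$. Han \cite{Han} and Burnashev \cite{Bur} proved this equality under conditions that allow the channel to be quantized. Burnashev also showed that it can fail: the white Gaussian channel without a bandwidth constraint has $C<\infty=C_{ID}$. For such channels, the known arguments give only $C\le C_{SID}\le\infty$ when $C_S>0$.

\subsection{Contributions}
Theorem~\ref{thm:main} shows that no value strictly between $C$ and $\infty$ occurs for any memoryless wiretap channel with standard Borel alphabets. Peak constraints are covered, since they only restrict the alphabet. Average cost constraints are not.

Theorem~\ref{thm:gauss} computes $C_{SID}$ for Gaussian wiretap channels with countably many antennas and bounded main gain, under an average or a peak power constraint. On the white Gaussian channel of unlimited bandwidth, each of the values $0$, $C$ and $\infty$ occurs for a suitable wiretapper. Hence $C_{SID}$ is not determined by $C$, $C_{ID}$ and the positivity of $C_S$. Both readings of the dichotomy, $C_{SID}\in\{0,C\}$ and $C_{SID}\in\{0,C_{ID}\}$, are false in general.

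The main difficulty is that quantizing an encoder, or replacing it by a finite codebook, can destroy secrecy. To prove Theorem~\ref{thm:main}, we use finite codebooks only to design new decoders. We show that, in a very reliable code of rate above $C$, most messages can be recognized from a small random fraction of the letters once the receiver has a key. We then shorten the key by conditioning on a fixed value of the wiretapper's output at other positions. The result is a much shorter secure code that still has doubly exponentially many messages. The standard tools involved are credited where they are used.

\subsection{Outline}
Section~\ref{sec:pre} collects definitions and auxiliary results. Section~\ref{sec:general} proves the general trichotomy, and Section~\ref{sec:gauss} treats Gaussian channels. Section~\ref{sec:conc} concludes. The appendix proves the structural result used in Section~\ref{sec:general}.

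\section{Preliminaries}\label{sec:pre}
\subsection{Notation}
Logarithms are natural, $[n]=\{1,\dots,n\}$, and $\mathbb H$ is the binary entropy. We write $D(\cdot\|\cdot)$ for relative entropy and $d(P,Q)=\sup_A|P(A)-Q(A)|$. The \emph{overlap} $\ov(P,Q)$ of two finite measures is the mass of their minimum $P\wedge Q$. For a channel $W$, we put $W_x=W(\cdot|x)$ and $W_xf=\int f\,dW_x$. The subscript $-t$ omits coordinate $t$, and $a^+,a^-\ge0$ are the positive and negative parts of $a$.

\subsection{Definitions and Auxiliary Results}
A wiretap channel $(W,V)$ consists of Markov kernels from $\cX$ to Bob's alphabet $\cY$ and to Eve's alphabet $\mathcal Z$, used memorylessly. All three alphabets are standard Borel spaces. The Shannon capacity of $W$ is $C=\sup I(X;Y)$, taken over finitely supported inputs.

\begin{definition}
An $(n,N,\lambda)$ identification code consists of distributions $Q_i$ on $\cX^n$ and measurable sets $\cD_i\subset\cY^n$, $i\in[N]$, such that
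\[
Q_iW^n(\cD_i^c)\le\lambda,\qquad Q_jW^n(\cD_i)\le\lambda\quad(j\ne i).
\]
It is secure if $d(Q_iV^n,Q_jV^n)\le\lambda$ for all $i,j$. A wiretap code is a secure code with disjoint sets $\cD_i$.
\end{definition}

\begin{definition}
$C_{SID}$ is the supremum of all $R>0$ such that, for every $\lambda>0$ and all large $n$, there is a secure $(n,N,\lambda)$ code with $\log\log N\ge nR$. It is zero if there is no such $R$. Dropping secrecy defines $C_{ID}$. Using wiretap codes with $\log N\ge nR$ defines $C_S$.
\end{definition}

The secrecy condition is that of \cite{AZ,LDB}. We use two known results.
\begin{itemize}
\item If $C<\infty$, there is a distribution $\nu$ with $D(W_x\|\nu)\le C$ for all $x$ \cite{Kem}.
\item If $U$ is finite, $U-X^n-(Y^n,Z^n)$ is a Markov chain and $I(U;Y^n)>I(U;Z^n)$, then $C_S>0$. This is the wiretap coding theorem \cite{CK,Hay}, followed by expurgation.
\end{itemize}
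If $P\ll Q$ are distributions and $\iota=\log(dP/dQ)$, then $P(\iota\le-a)\le e^{-a}$. Consequently,
\begin{equation}\label{eq:tail}
\E_P\,\iota^-\le1,\qquad \E_P(\iota^-)^2\le2,\qquad P(\iota>a)\le\frac{D(P\|Q)+1}{a}\quad(a>0).
\end{equation}
The next two lemmas are forms of the resolvability argument of \cite{HV,Hay}.

\begin{lemma}\label{lem:cover}
Let $T$ be a channel, $P$ a distribution on its output alphabet, and $S_u=T_u\wedge\Theta P$ with $\Theta>0$. For i.i.d.\ inputs $U_1,\dots,U_M$,
\[
\E\Big\|\frac1M\sum_jS_{U_j}-\E S_{U_1}\Big\|_1\le\sqrt{\Theta/M}.
\]
\end{lemma}
\begin{proof}
The density of $S_u$ has squared norm at most $\Theta$ in $L^2(P)$. Bound the variance of the average and apply the Cauchy--Schwarz inequality. \qed
\end{proof}

\begin{lemma}\label{lem:overlap}
Let $P_i$ be Bob's output distributions in an $(n,N,\lambda)$ code with $\lambda\le1$, and let $P$ be any distribution. Over any set of at least $\lambda^{-1/2}+1$ messages, the average of $\ov(P_i,P)$ is at most $3\sqrt\lambda$.
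\end{lemma}
\begin{proof}
Take $q=\lceil\lambda^{-1/2}\rceil$ of the messages and remove from each decoding set the other $q-1$. The resulting sets $\cD_i'$ are disjoint, and $\ov(P_i,P)\le P(\cD_i')+q\lambda$. The average over these $q$ messages is at most $1/q+q\lambda\le3\sqrt\lambda$. Now average over their choice. \qed
\end{proof}

\section{Identification for General Wiretap Channels}\label{sec:general}
The following theorem is our main result.

\begin{theorem}\label{thm:main}
Let $(W,V)$ be a memoryless wiretap channel with standard Borel alphabets and no cost constraint. If $C_S=0$, then $C_{SID}=0$. If $C_S>0$, then $C_{SID}=C$ or $C_{SID}=\infty$.
\end{theorem}

\subsection{Secure Coding at the Shannon Rate}\label{sec:easy}
The arguments of this subsection are those of Ahlswede and Zhang \cite{AZ}.

Suppose $C_S>0$, and fix $0<R<C$ and $\lambda>0$. By random selection and Hoeffding's inequality, there are $\exp(c_\lambda e^{nR})$ colorings of $\lceil e^{nR}\rceil$ seeds with $\lceil2/\lambda\rceil$ colors, any two of which agree on at most a fraction $\lambda$ of the seeds. Here $c_\lambda>0$ and $n$ is large. Each coloring is a message. Alice sends a uniform seed with a transmission code and its color with a wiretap code of fixed length. Bob checks the color. This gives $C_{SID}\ge C$, also when $C=\infty$.

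Suppose next that $C_{SID}>0$. Let $U$ be uniform on two messages of a secure code with $\lambda=0.1$. Fano's inequality gives $I(U;Y^n)\ge\log2-\mathbb H(\lambda)$. The channel from $U$ to $Z^n$ is a degraded version of an erasure channel with erasure probability $1-\lambda$, so $I(U;Z^n)\le\lambda\log2<I(U;Y^n)$. Hence $C_S>0$.

It remains to prove that $C_{SID}>C$ implies $C_{SID}=\infty$.

\subsection{Structure of Codes Above the Shannon Rate}\label{sec:structure}
Assume $C<\infty$ and fix $\gamma\in(0,1]$ with $C_{SID}>C+7\gamma$. Throughout, $n$ is large in terms of all fixed parameters. Put
\begin{equation}\label{eq:par}
B=e^{\gamma n/10},\quad \varepsilon=e^{-B^3},\quad M=\lceil e^{n(C+5\gamma)}\rceil,\quad \kappa=11(C+1)/\gamma .
\end{equation}
Let $\tW_x$ be $W_x$ conditioned on $\{dW_x/d\nu\le B/2\}$. By \eqref{eq:tail}, the excluded set has probability at most $\kappa/n$. Therefore
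\begin{equation}\label{eq:trunc}
\begin{gathered}
\tilde w_x:=d\tW_x/d\nu\le B,\qquad D(\tW_x\|\nu)\le C+\gamma/2,\\
d(W_x,\tW_x)\le\kappa/n,\qquad \tW^n\le e^{2\kappa}W^n .
\end{gathered}
\end{equation}

\begin{definition}
A probe is a tuple $f=(f_1,\dots,f_n)$ of measurable functions $f_t:\cY\to[\frac12,\frac32]$. Its gain at the word $x^n$ is
\[
g(f,x^n)=\sum_{t=1}^n\tW_{x_t}(1-1/f_t).
\]
It reacts to the letter $x$ if $\tW_xf_t>1+1/n$ for some $t$.
\end{definition}

A large gain makes $\prod_tf_t(Y_t)$ large with high probability. If the probe reacts to no transmitted letter, this product has mean at most $e$. The following result is proved in the appendix.

\begin{proposition}\label{prop:probe}
For every $K>0$ there is $\lambda_0=\lambda_0(C,\gamma,K)>0$ with the following property for large $n$. Every $(n,N,\lambda_0)$ identification code for $\tW$ with $\log\log N\ge n(C+6\gamma)$ has a nonempty set $\mathcal J$ of messages and probes $f^i$, $i\in\mathcal J$, such that
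\begin{enumerate}
\item[(a)] $Q_i\{x^n:g(f^i,x^n)\ge K\}\ge1/(2M)$ for every $i\in\mathcal J$;
\item[(b)] for every letter $x$, the probe $f^i$ reacts to $x$ for at most $2n\varepsilon|\mathcal J|$ messages $i\in\mathcal J$.
\end{enumerate}
\end{proposition}

We apply it repeatedly to cover most of the mass of the encoders.

\begin{lemma}\label{lem:lists}
Fix $K>0$, $\eta\in(0,1)$ and $\lambda\le\eta\lambda_0e^{-2\kappa}$. For every $(n,N,\lambda)$ code for $W$ with $\log\log N\ge n(C+7\gamma)$ and $n$ large, there are lists $\mathcal L_i$ of at most $2M/\eta$ probes such that
\begin{enumerate}
\item[(a)] if $I$ is a uniform message and $X^n\sim Q_I$, then with probability at least $1-2\eta$ some probe in $\mathcal L_I$ has gain at least $K$ at $X^n$;
\item[(b)] for every letter $x$, at most $\varepsilon'N$ lists contain a probe that reacts to $x$, where $\varepsilon'=4nM\varepsilon/\eta$.
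\end{enumerate}
\end{lemma}
\begin{proof}
Start with empty lists. Let $\mathcal A_i$ be the set of words at which all probes in $\mathcal L_i$ have gain below $K$. Suppose that at least $\eta N$ messages have $Q_i(\mathcal A_i)\ge\eta$. By \eqref{eq:trunc}, their encoders $Q_i(\cdot|\mathcal A_i)$ form a code for $\tW$ with errors at most $\lambda_0$. Apply Proposition~\ref{prop:probe} to this code, add the probes to the lists, and repeat.

Each new probe reduces $Q_i(\mathcal A_i)$ by at least $\eta/(2M)$. This bounds the list sizes and shows that the process stops. At that point (a) holds. The sets $\mathcal J$ of all rounds have total size at most $2MN/\eta$, which gives (b). \qed
\end{proof}

\subsection{Characterization of the Optimal Rate}
We now shorten the code. Fix $\eta\in(0,1/40)$ and an integer $r\ge2\kappa/\eta$. Put $K=2r\log(1/\eta)$ and choose $\lambda\le\eta$ as in Lemma~\ref{lem:lists}. For every large $n$, take a secure $(n,N,\lambda)$ code with $\log\log N\ge n(C+7\gamma)$, together with its lists.

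Let $I$ be uniform, $X^n\sim Q_I$, and let $Z^n$ be Eve's output. Let $J$ be the number of the first probe in $\mathcal L_I$ with gain at least $K$ at $X^n$. If there is none, put $J=0$; probe number $0$ is the constant $1$. Then $H(J)\le An$ with $A=C+6\gamma$.

\paragraph{Keeping one block.}
Assign each position independently and uniformly to one of $r$ ordered blocks, and let $S$ be a uniformly chosen block. Write $\mathcal S$ for these choices and $Z_<$ for Eve's output on the blocks before $S$. If $f$ is probe number $j$ of message $i$, put
\[
\cD_{i,j}=\Big\{y_S:\prod_{t\in S}f_t(y_t)\ge1/\eta\Big\}.
\]
If $g(f,x^n)\ge K$, Markov's inequality gives
\begin{equation}\label{eq:miss}
\E_{\mathcal S}\,\tW^S(\cD_{i,j}^c|x_S)\le\frac1\eta\prod_{t=1}^n\Big(1-\frac{\tW_{x_t}(1-1/f_t)}r\Big)\le\frac{e^{-K/r}}\eta=\eta .
\end{equation}
If $f$ reacts to no letter of $x_S$, it gives
\begin{equation}\label{eq:false}
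\tW^S(\cD_{i,j}|x_S)\le\eta(1+1/n)^n\le3\eta .
\end{equation}

\paragraph{Shortening the key.}
Sending $J$ itself would take too long. However, the chain rule over the blocks gives
\begin{equation}\label{eq:chain}
I(J;Z_S\mid I,Z_<,\mathcal S)\le An/r .
\end{equation}
Given $\mathcal S$, let $Q_{i,z,j}$ be the law of $X_S$ conditional on $(I,Z_<,J)=(i,z,j)$. As the channel is memoryless, the corresponding law of $Z_S$ is $Q_{i,z,j}V^S$. Let $V_{i,z}$ be the law of $Z_S$ given $(I,Z_<)=(i,z)$, and let $\bar V_z$ be its law given only $Z_<=z$.

Put $\Theta_1=\exp((An/r+1)/\eta)$ and $k=\lceil\Theta_1/\eta^2\rceil$. Given $(\mathcal S,i,z)$, draw a table $j_i(1),\dots,j_i(k)$ independently from the conditional law of $J$. The new encoder picks a uniform key $a\in[k]$ and sends a word drawn from $Q_{i,z,j_i(a)}$. Let $Q_i'$ be the law of this word. Let $\delta_1$ be the probability that its output under $\tW^S$ misses $\cD_{i,j_i(a)}$, and let $\delta_2=d(Q_i'V^S,\bar V_z)$.

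Average over $(\mathcal S,I,Z_<)$ and the table. Lemma~\ref{lem:lists}(a) and \eqref{eq:miss} give $\E\delta_1\le3\eta$. By \eqref{eq:tail} and \eqref{eq:chain}, truncating $Q_{i,z,j}V^S$ at $\Theta_1V_{i,z}$ removes mass at most $\eta$ on average. Lemma~\ref{lem:cover} therefore gives $\E\,d(Q_I'V^S,V_{I,Z_<})\le2\eta$. By secrecy, the law of $Z^n$ given $I=i$ is within $\lambda$ of its unconditional law. Applying this to $(Z_<,Z_S)$ and to $Z_<$ gives $\E\,d(V_{I,Z_<},\bar V_{Z_<})\le2\lambda$. Thus $\E\delta_2\le4\eta$, and
\[
\delta=\min\big\{1,\ \delta_1+\delta_2+\mathbf 1\{|S|>2n/r\}\big\}
\]
has mean at most $8\eta$ for large $n$.

By secrecy again, drawing $Z_<$ independently of $I$ changes this mean by at most $\lambda$. We can therefore fix $\mathcal S$, a value $z$ common to all messages, and the tables, so that $\delta\le18\eta$ for at least $N/2$ messages. Keep these messages. In particular $|S|\le2n/r$, so $W^S$ and $\tW^S$ differ by at most $\eta$ in total variation at every input.

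\paragraph{Expurgation.}
Say that $i'$ disturbs $i$ if, with probability more than $\eta$, a word drawn from $Q_{i'}'$ contains a letter to which some probe in $\mathcal L_i$ reacts. By Lemma~\ref{lem:lists}(b), each message disturbs at most $n\varepsilon'N/\eta$ others. Tur\'an's theorem yields
\[
N'\ge\frac{N/2}{1+2n\varepsilon'N/\eta}\ge\exp(B^2)
\]
messages none of which disturbs another. The last inequality uses $\log(1/\varepsilon')=B^3-O(n)$. Hence $\log\log N'\ge\gamma n/5$.

\paragraph{The short code.}
By Section~\ref{sec:easy}, $C_S>0$. Fix $R_0\in(0,C_S)$. Alice sends her word and then sends the key $a$ with a wiretap code of rate $R_0$ and parameter $\eta$. To test message $i$, Bob decodes $a$ and checks whether $y_S\in\cD_{i,j_i(a)}$.

The error of the first kind is at most $20\eta$. By \eqref{eq:false}, the error of the second kind is at most $6\eta$. For every message, Eve's output is within $19\eta$ of the product of $\bar V_z$ and her output for the key $a=1$. The code is therefore secure with parameter $38\eta$. Its length is at most
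\[
\frac{2n}r+\frac{\log k}{R_0}+1\le\frac{cn}{r\eta},\qquad c=3+\frac A{R_0}.
\]
For a given large length $\ell$, take $n=\lfloor\ell r\eta/c\rfloor$ and pad with a fixed letter. The rate is at least $\gamma r\eta/(6c)$. Neither $\gamma$ nor $c$ depends on $r$, so for every $\eta$ the rate can be made arbitrarily large. This proves Theorem~\ref{thm:main}. \qed

\section{Identification for Gaussian MIMO Wiretap Channels}\label{sec:gauss}
\subsection{Channel Model and Capacity}
Let $\cX$ be a Borel linear subspace of real $\ell^2$, for example the finitely supported sequences. Let $H$ be a bounded operator on $\ell^2$, and let $G:\cX\to\ell^2$ be Borel and linear, possibly unbounded. Bob and Eve observe
\[
y_t=Hx_t+\xi_t,\qquad z_t=Gx_t+\phi_t,\qquad t\in[n],
\]
where all noise coordinates are independent standard Gaussians. We impose either the average constraint $\sum_t\|x_t\|^2\le nP$ on every word, or the peak constraint $\|x_t\|^2\le P$, with $P>0$. Let $C\le P\|H\|^2/2$ be Bob's Shannon capacity under the chosen constraint. Every admissible input satisfies $I(X^n;Y^n)\le nC$.

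Let $\Gamma(s)\le\infty$ be the supremum of the dimensions of subspaces of $\cX$ on which
\begin{equation}\label{eq:Gamma}
\|x\|^2+\|Gx\|^2\le s\|Hx\|^2 .
\end{equation}

\begin{theorem}\label{thm:gauss}
For this channel, under either constraint, $C_{SID}=0$ if $\|Hx\|\le\|Gx\|$ for all $x\in\cX$. Otherwise $C_S>0$ and
\[
C_{SID}=\begin{cases}\infty&\text{if }s^{-1}\log\Gamma(s)\to\infty\text{ as }s\to\infty,\\ C&\text{otherwise.}\end{cases}
\]
\end{theorem}

With finitely many receive antennas, $\Gamma$ is bounded and the dichotomy holds. The case $H=\mathrm{id}$ is the continuous-time white Gaussian channel of unlimited bandwidth, with each unit time slot expanded in an orthonormal basis.

\begin{corollary}
Let $\cX$ consist of the finitely supported sequences, $H=\mathrm{id}$ and $G=\operatorname{diag}(g_k)$ with $0\le g_1\le g_2\le\cdots$. Then $C=P/2$, $C_{ID}=\infty$, and
\[
C_{SID}=\begin{cases}0&\text{if }g_1\ge1,\\ \infty&\text{if }g_1<1\text{ and }g_k^2=o(\log k),\\ P/2&\text{otherwise.}\end{cases}
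\]
\end{corollary}
Indeed, $\Gamma(s)=|\{k:1+g_k^2\le s\}|$, and the choice $G=0$ recovers Burnashev's $C_{ID}=\infty$. Under the peak constraint, the corollary shows that all three cases of Theorem~\ref{thm:main} occur with the same main channel.

\subsection{Optimal Secure Coding Scheme}
From an observation of $v$ in white noise, one can simulate an observation of $Av$ in white noise for any contraction $A$. If $\|Hx\|\le\|Gx\|$ for all $x$, Eve can thus simulate Bob, and no secure code with $\lambda<1/3$ has two messages. Otherwise, choose $x$ with $\|x\|^2=P$ and $\|Hx\|>\|Gx\|$. The inputs $\pm x$ give wiretap codes of positive rate, and the scheme of Section~\ref{sec:easy} gives $C_{SID}\ge C$.

Assume also that $s^{-1}\log\Gamma(s)\to\infty$. Fix $\lambda\in(0,1)$, a large constant $E=E(\lambda)$, and any $a>0$. For large $s$, there is a subspace of dimension $k=\lceil e^{as}\rceil$ on which \eqref{eq:Gamma} holds. Choose a basis $v_l$ of it with the $Hv_l$ orthonormal and the $Gv_l$ orthogonal. Every vector $x=\sqrt{E/k}\sum_l\pm v_l$ has $\|Hx\|^2=E$ and $\|x\|^2+\|Gx\|^2\le sE$. By Hoeffding's inequality, random signs give $\lfloor\exp(k\lambda^4/(5E^2s^2))\rfloor$ such vectors with
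\[
|\langle Hx,Hx'\rangle|\le\lambda^2,\qquad|\langle Gx,Gx'\rangle|\le\lambda^2\qquad(x\ne x').
\]
Give each message its own group of $q=\lceil e^{sE}/\lambda^2\rceil$ vectors. Alice picks a uniform member $x$ of her group and sends $x/\sqrt m$ in each of $m=\lceil sE/P\rceil$ slots. For both receivers, this is equivalent to sending $x$ once. She then sends the index of $x$ within the group with a wiretap code of parameter $\lambda$.

Bob takes the vector $x'$ with that index in the group he is testing, and accepts if $\langle y,Hx'\rangle\ge E/2$. For $E$ large enough, both errors are at most $2\lambda$. In the first part, the $\chi^2$-divergence of Eve's output from pure noise is
\[
q^{-2}\sum_{x,x'}e^{\langle Gx,Gx'\rangle}-1\le\lambda^2+e^{\lambda^2}-1\le3\lambda^2 ,
\]
so the total variation distance is at most $\lambda$. The code is therefore secure with parameter $4\lambda$. Its length is at most $cs$ with $c$ independent of $a$, and $\log\log N\ge as-O(\log s)$. As $a$ is arbitrary, $C_{SID}=\infty$.

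\subsection{Characterization of the Optimal Rate}
In the remaining case, since $\Gamma$ is nondecreasing, there is $a>0$ with $\Gamma(s)\le e^{as}$ for infinitely many integers $s$. Fix $\gamma\in(0,1)$ and a positive integer $r$. Consider a secure $(n,N,\lambda)$ code with $n=rs$, for large such $s$.

\paragraph{Splitting the channel.}
Extend $(x,Gx)\mapsto Hx$ to a bounded operator $T$ on $\ell^2\oplus\ell^2$ that vanishes on the orthogonal complement of the graph of $G$. Let $\Pi$ be the spectral projection of $TT^*$ for $(1/s,\infty)$. If its rank is at least $k$, then $s\|Tv\|^2>\|v\|^2$ for all nonzero $v$ in a $k$-dimensional subspace of the closure of the graph. This remains true when a basis is moved slightly into the graph. Hence $\operatorname{rank}\Pi\le\Gamma(s)$. Moreover, $\|(1-\Pi)T\|\le s^{-1/2}$, so
\[
Hx=\Pi Hx+s^{-1/2}A_1Gx+s^{-1/2}A_0x
\]
with contractions $A_0,A_1$ mapping into the range of $1-\Pi$.

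We delete the last term. Over the whole word, this shifts the mean by a vector of squared norm at most $rP$. By the Cauchy--Schwarz inequality, Bob's errors become at most $\lambda'=e^{rP/2}\sqrt\lambda$. From now on, $Y$ is the entire modified output and $P_i$ is its law under message $i$.

For $\delta\in(0,1)$, the output $Y$ is the sum of an observation of $(Hx_t)_t$ with noise variance $1-\delta$ and one of $(-s^{-1/2}A_0x_t)_t$ with noise variance $\delta$. The first is equivalent to Bob's original output together with a second observation of it at $\delta/(1-\delta)$ times the signal-to-noise ratio. For fixed small $\delta$ and large $s$, it follows that
\begin{equation}\label{eq:info}
I(X^n;Y)\le nC+\frac{nP\|H\|^2\delta}{2(1-\delta)}+\frac{rP}{2\delta}\le n(C+\gamma).
\end{equation}

Write $Y=(Y_0,Y_1)$, where $Y_0$ is $X_0=(\Pi Hx_t)_t$ in white noise and $Y_1$ is $(s^{-1/2}A_1Gx_t)_t$ in independent white noise. Eve can simulate $s$ copies $Y_1^{(1)},\dots,Y_1^{(s)}$ of $Y_1$ that are independent given the input, because their normalized sum is a sufficient statistic. Their joint law under any message is therefore within $\lambda$ of that under message $1$.

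\paragraph{Decoupling.}
We use the conditioning argument known as correlation rounding \cite{RT}. Fix $i$ and take the copies independent of $Y_0$ given the input. By the chain rule and \eqref{eq:info}, there is $l\le s$ such that, with $Y_1=Y_1^{(l)}$ and $R=(Y_1^{(1)},\dots,Y_1^{(l-1)})$,
\[
I(Y_0;Y_1|R)\le K:=r(C+1).
\]
Keep at least $N/s$ messages with the same $l$. Let $\mu_i$ be the law of $U=(R,X_0)$. Let $T^i$ be the channel from $U$ to $Y$ that adds white noise to $X_0$ and independently draws $Y_1$ from its law given $R$ under message $i$.

Define a law $\QQ$ of $(U,Y)$ by taking the true law of $(R,Y)$ and drawing $X_0$ from its law given $(R,Y_0)$. Its marginals are $\mu_i$ and $P_i$. Writing $\mu_iT^i$ for the joint law of input and output, we have
\begin{align*}
D(\QQ\|\mu_iT^i)&=I(Y_0;Y_1|R)\le K,\\
D(\QQ\|\mu_i\otimes P_i)&=I(R;Y)+I(X_0;Y_0|R)\le I(R,X^n;Y)\le n(C+\gamma).
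\end{align*}
Put $\Theta=e^{n(C+2\gamma)}$, $m_0=\gamma/(2C+4\gamma)$ and $L=e^{2(K+1)/m_0}$. By \eqref{eq:tail}, on a set of $\QQ$-measure at least $m_0/2$, the two densities of $\QQ$ are at most $L$ and $\Theta$, respectively. So $\QQ\wedge\mu_iT^i\wedge\Theta(\mu_i\otimes P_i)$ has mass at least $5\omega:=m_0/(2L)$. Passing to the $Y$-marginal gives
\begin{equation}\label{eq:gov}
\ov\Big(P_i,\int(T^i_u\wedge\Theta P_i)\,\mu_i(du)\Big)\ge5\omega .
\end{equation}
The constant $\omega$ depends on neither $s$ nor $\lambda$. Choose $\lambda$ so small that $3\sqrt{\lambda'}<\omega$.

\paragraph{Counting.}
In \eqref{eq:gov}, replace $T^i$ by $T^1$. Then replace the law of $R$ by its law under message $1$, keeping the conditional law of $X_0$. By secrecy, these steps lose at most $2\lambda$ and $\lambda$, so the overlap is still at least $4\omega$.

Let $M=\lceil e^{n(C+3\gamma)}\rceil$. Draw $R_1,\dots,R_M$ independently under message $1$, \emph{once for all messages}. For each $i$, draw $X^i_{0,j}$ from its conditional law given $R_j$. Round it to a fixed $\omega$-net of the ball of radius $\|H\|\sqrt{nP}$ in dimension $n\operatorname{rank}\Pi$, which changes the output law by at most $\omega$. By Lemma~\ref{lem:cover}, the resulting mixture
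\[
\hat P_i=\frac1M\sum_jT^1_{(R_j,X^i_{0,j})}
\]
satisfies $\E\ov(P_i,\hat P_i)\ge2\omega$. For some realization, a fraction at least $\omega$ of the kept messages thus have $\ov(P_i,\hat P_i)\ge\omega$.

With the $R_j$ fixed, there are only $\exp(O(Mne^{as}\log n))$ possible mixtures. By Lemma~\ref{lem:overlap}, each has overlap at least $\omega$ with a bounded number of messages. Hence
\[
\frac1n\log\log N\le C+3\gamma+\frac ar+o(1)
\]
along infinitely many blocklengths. Letting $\gamma\to0$ and $r\to\infty$ gives $C_{SID}\le C$ and proves Theorem~\ref{thm:gauss}. \qed

\section{Conclusions}\label{sec:conc}
For memoryless wiretap channels with standard Borel alphabets and no average cost constraint, the Ahlswede--Zhang dichotomy acquires exactly one further case, infinite capacity. In the Gaussian model, the cases are separated by the number of directions in which Bob can be reached at limited cost in transmitted energy and in energy received by Eve. For general channels, we have not given a criterion that decides between $C$ and $\infty$. Finding one, and determining the rates at fixed error and leakage, are natural next problems.

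\appendix
\section{Appendix}
\subsection{An Overlap Bound from Bounded Influences}
Let $\pi$ be the uniform distribution on a finite set $\Sigma$. For a probability density $\rho$ with respect to $\pi$, put
\[
\Delta(\rho)=\E_\pi\frac{(\rho-1)^2}{\rho+1}.
\]
This is convex in $\rho$. Since $\rho\le3(\rho-1)^2/(\rho+1)$ for $\rho\ge3$, we have
\begin{equation}\label{eq:big}
L\,\pi\{\rho>L\}\le\E_\pi[\rho\mathbf 1\{\rho>L\}]\le3\Delta(\rho)\qquad(L\ge3).
\end{equation}
The last part of the following proof is the usual Hellinger process argument for contiguity \cite{JS}.

\begin{lemma}\label{lem:infl}
Let $\xi=(\xi_1,\dots,\xi_n)$ have any joint law on standard Borel spaces, and let each $\xi_t$ determine two points $a_t^0,a_t^1\in\Sigma\times\cY$. Let $b_t$ be i.i.d.\ bits, independent of $\xi$, with $\Pr[b_t=1]=\theta\in(0,\frac12]$. Put $a_t=(\sigma_t,y_t)=a_t^{b_t}$ and
\[
\rho_t(s,y)=\Pr[\sigma_t=s\mid y_t=y,\ \xi_{-t}]/\pi(s).
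\]
Suppose that, for some $K_1\ge1$ and $L\ge3$,
\[
\sum_t\E\,\Delta(\rho_t(\cdot,y_t))\le K_1,\qquad\Pr[\rho_t(a_t^1)>L\text{ for some }t]\le\tfrac14 .
\]
Then $\ov(P_{\sigma^ny^n},\pi^n\otimes P_{y^n})\ge\omega$, where $\omega>0$ depends only on $K_1,L,\theta$.
\end{lemma}
\begin{proof}
Call $t$ marked if $\rho_t(a_t^0)>L$. This depends only on $\xi$. By \eqref{eq:big}, $\sum_t\Pr[\rho_t(a_t)>L]\le3K_1$, so the expected number of marks is at most $6K_1$. With probability at least $1/2$, there are at most $24K_1$ marks and $\rho_t(a_t^1)\le L$ for all $t$. Requiring $b_t=1$ at every mark gives
\[
\Pr[\rho_t(a_t)\le L\text{ for all }t]\ge p:=\theta^{24K_1}/2 .
\]

Let $\mathcal F_t$ be generated by $y^n$ and $\sigma_1,\dots,\sigma_{t-1}$, and put $r_t(s)=\Pr[\sigma_t=s|\mathcal F_t]/\pi(s)$. These variables are functions of $(y_t,\xi_{-t},b_{-t})$, and $b_{-t}$ is independent of $(\xi,b_t)$. Hence $r_t(s)=\E[\rho_t(s,y_t)|\mathcal F_t]$, and convexity gives $\sum_t\E\Delta(r_t)\le K_1$. Let $A=12K_1L/p$. Conditioning on $(y_t,\xi_{-t},b_{-t})$ and using \eqref{eq:big},
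\[
\sum_t\Pr[r_t(\sigma_t)>A,\ \rho_t(a_t)\le L]\le L\sum_t\E\,\pi\{r_t>A\}\le p/4 .
\]
Thus, with probability at least $3p/4$, all $r_t(\sigma_t)$ are at most $A$.

From $r^2\mathbf 1\{r\le A\}\le(r-1)^2\mathbf 1\{r\le A\}+2r-1$ we obtain
\[
\E[r_t(\sigma_t)\mathbf 1\{r_t(\sigma_t)\le A\}\mid\mathcal F_t]\le1+(A+1)\Delta(r_t).
\]
Therefore $\prod_tr_t(\sigma_t)\mathbf 1\{r_t(\sigma_t)\le A\}e^{-(A+1)\Delta(r_t)}$ has mean at most $1$. Apply Markov's inequality to this product and to $\sum_t\Delta(r_t)$. With probability at least $p/4$,
\[
\prod_tr_t(\sigma_t)\le A':=(4/p)\,e^{4K_1(A+1)/p}.
\]
The left side is the density of $P_{\sigma^ny^n}$ with respect to $\pi^n\otimes P_{y^n}$. So we may take $\omega=p/(4A')$. \qed
\end{proof}

\subsection{Proof of Proposition~\ref{prop:probe}}
We use \eqref{eq:par} and \eqref{eq:trunc}, and put $\tau=n^{-2}$, $\Theta=e^{n(C+4\gamma)}$ and $P_i=Q_i\tW^n$. The plan is to select messages with statistically similar codebooks, and then to let each position use the codebook of an independently chosen message. Reliability forces the output to depend strongly on these choices. Lemma~\ref{lem:infl} turns this dependence into a probe.

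\subsubsection{Step 1: Codebooks.}
For each $i$, draw words $x_1^i,\dots,x_M^i$ independently from $Q_i$. Let $u_{t,j}^i$ be the density $\tilde w_x$ of the $t$-th letter $x$ of $x_j^i$, and put $u_t^i=(u_{t,j}^i)_{j\in[M]}$. For $\sigma\in[N]^n$, define
\[
F_\sigma(y^n)=\frac1M\sum_j\prod_tu_{t,j}^{\sigma_t}(y_t),\qquad
F'_\sigma(y^n)=\frac1M\sum_j\min\Big\{\prod_tu_{t,j}^{\sigma_t}(y_t),\Theta\Big\}.
\]
We can fix the codebooks so that, for every $i$:
\begin{enumerate}
\item[(R)] $F'_{(i,\dots,i)}\nu^n$ exceeds $P_i$ by total mass at most $2e^{-\gamma n/2}$.
\item[(G)] If a probe $f$ has $g(f,x_j^i)\ge K+2$ for at least $e^{\gamma n}$ indices $j$, then $Q_i\{g(f,\cdot)\ge K\}\ge1/(2M)$.
\end{enumerate}
For each $i$, (R) holds with probability at least $1/2$ by Lemma~\ref{lem:cover}. It suffices to show that (G) fails with probability $o(1)$. We use sample compression \cite{LW86} and the perceptron theorem \cite{Nov}. The latter says that if finitely many vectors of norm at most $b$ satisfy $|\langle v,\Phi\rangle|\ge1$, then some signed sum $v'$ of at most $b^2\|v\|^2$ of them, with repetitions allowed, gives each $\langle v',\Phi\rangle$ the sign of $\langle v,\Phi\rangle$.

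In $L^2(\nu)^n$, let $\Phi(x^n)=(\tilde w_{x_t})_t$ and $v=(1-1/f_t-(K+1)/n)_t$. Then $\|\Phi\|^2\le nB$, $\|v\|^2\le4n$ and $\langle v,\Phi(x^n)\rangle=g(f,x^n)-K-1$. Suppose that $f$ violates (G), and draw a second codebook. With probability at least $1/2$, all its words have gain below $K$. Then some signed sum of at most $4n^2B$ of the $2M$ vectors has positive inner product with at least $e^{\gamma n}$ vectors from the first codebook and with none from the second.

Swapping the two $j$-th words at random, independently for each $j$, preserves the distribution. A fixed signed sum has the stated property with probability at most $2^{-e^{\gamma n}}$ under these swaps. Hence (G) fails with probability at most $2(4M+1)^{4n^2B}2^{-e^{\gamma n}}=o(1)$.

\subsubsection{Step 2: A Homogeneous Set of Messages.}
Round the entries of $u_t^i(y)$ down to multiples of $\tau$. The result $\hat u_t^i(y)$ lies in a finite set $\mathcal U$ with $\log|\mathcal U|=O(nM)$. A \emph{test} consists of a position $t$ and a measurable $h:\cY\times\mathcal U\to[0,2B]$. Its value at $i$ is $h[i]=\int h(y,\hat u_t^i(y))\,d\nu$. We claim that there is a set $\Sigma$ of at least $\sqrt N$ messages whose uniform distribution $\pi$ satisfies
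\begin{equation}\label{eq:reg}
\pi\{i:|h[i]-\E_\pi h[\cdot]|>\tau\}\le\varepsilon\qquad\text{for every test.}
\end{equation}
The proof uses multiplicative weights \cite{LW94}; such sets are analogous to the good sets of \cite{MS}.

Start with $\Sigma=[N]$ and with uniform distributions $k_t(\cdot|y)$ on $\mathcal U$. Put $h[k]=\int\sum_uh(y,u)k_t(u|y)\,d\nu$. Suppose that some test has $h[i]>h[k]+\tau/4$ for at least a fraction $\varepsilon/2$ of $\Sigma$. Keep only these messages, multiply $k_t(u|y)$ by $e^{\alpha h(y,u)}$ with $\alpha=\tau/(4B^2)$, renormalize, and repeat.

For each surviving $i$, the nonnegative quantity $-\sum_t\int\log k_t(\hat u_t^i(y)|y)\,d\nu$ starts at $n\log|\mathcal U|$. By Hoeffding's lemma, each round reduces it by at least $\alpha\tau/4-\alpha^2B^2/2=\tau^2/(32B^2)$. Each round reduces $\log|\Sigma|$ by at most $B^3+1$. The process therefore stops with a total loss of at most $MB^5n^{O(1)}\le\frac12\log N$. The stopping condition for $h$ and $2B-h$ gives $|h[i]-h[k]|\le\tau/4$ outside a fraction $\varepsilon$ of $\Sigma$. Since $2B\varepsilon\le\tau/4$, this implies \eqref{eq:reg}.

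\subsubsection{Step 3: Independent Messages at Different Positions.}
For $\sigma\sim\pi^n$, let $\bar F=\E F_\sigma$ and $\Omega(\sigma)=\int\min\{F'_\sigma,\bar F\}\,d\nu^n$. We show that
\begin{equation}\label{eq:small}
\E\,\Omega(\sigma)\le3\sqrt{\lambda_0}+o(1).
\end{equation}
By (R) and Lemma~\ref{lem:overlap}, this bound holds for $\E\,\Omega(i,\dots,i)$ with $i\sim\pi$. Replace the entries $i$ by independent $\sigma_t$, one at a time. It suffices to show that each replacement changes the mean by $o(1/n)$.

Fix $t$ and $y_{-t}$. Let $c_j$ be the product of the densities of codeword $j$ at the other positions, and let $c=\frac1M\sum_jc_j$. Then $c\le B^n$, and $c$ integrates to $1$ over $y_{-t}$. As a function of $y=y_t$ and of the vector $u$ of densities at position $t$, the integrand of $\Omega$ is $c\,h(y,u)$, where
\[
h(y,u)=\min\Big\{\sum_jp_j\min\{u_j,v_j\},\ \alpha\bar F(y,y_{-t})\Big\}.
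\]
Here $p_j=c_j/(Mc)$, $v_j=\min\{\Theta/c_j,B\}$ and $\alpha=1/c$. The case $c=0$ contributes nothing.

Since $h$ depends on $i$, we approximate it from a small family by Maurey's sampling method \cite{Pis}. The functions $\min\{\alpha\bar F(\cdot,y_{-t}),B\}$ increase with $\alpha$, so at most $B/\tau+1$ values of $\alpha$ give a $\tau$-net of them in $L^1(\nu)$. Let $\mathcal H$ consist of the tests of the above form in which $\alpha$ is one of these values and the sum is an average of $\lceil B^2/\tau^2\rceil$ terms $\min\{u_j,v\}$, each with $v\in[0,B]$ a multiple of $\tau$. This family depends only on $t$ and $y_{-t}$, and $\log|\mathcal H|\le B^2n^{O(1)}$.

Sampling the terms according to $(p_j)$ gives an expected $L^1(\nu)$ error of at most $\tau/2$ for each message. Rounding and the choice of $\alpha$ each add at most $\tau$. So some $h_0\in\mathcal H$ satisfies $|\int h(y,u_t^s(y))\,d\nu-h_0[s]|\le3\tau$ for both $s=i$ and $s=\sigma_t$. By \eqref{eq:reg}, except with probability $2\varepsilon|\mathcal H|$, we have $|h_0[i]-h_0[\sigma_t]|\le2\tau$ for all $h_0\in\mathcal H$. In that case the two integrals over $y_t$ differ by at most $8\tau c$, and they always differ by at most $c$. The mean thus changes by at most $8\tau+2\varepsilon B^n\exp(B^2n^{O(1)})=o(1/n)$. This proves \eqref{eq:small}.

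\subsubsection{Step 4: Finding a Probe.}
Let $\mu=\pi\otimes\nu$, and let $p_{t,j}$ be the law on $\Sigma\times\cY$ with $\mu$-density $u_{t,j}^s(y)$. Call a tuple $f$ of measurable functions $f_t:\Sigma\times\cY\to[\frac12,\frac32]$ \emph{centered} if $\E_\pi f_t(\cdot,y)=1$ for all $t,y$. We claim that, for small enough $\lambda_0$, some centered $f$ satisfies
\begin{equation}\label{eq:claim}
G_j(f):=\sum_t\int(1-1/f_t)\,dp_{t,j}\ge K+3\quad\text{for at least }e^{\gamma n}\text{ indices }j.
\end{equation}
Suppose that none does. We construct a law to which Lemma~\ref{lem:infl} applies and contradict \eqref{eq:small}.

\paragraph{The construction.}
Choose $\theta\in(0,\frac12]$, depending only on $C$ and $\gamma$, such that
\begin{equation}\label{eq:theta}
\log\frac1{1-\theta}+\frac{C+\gamma/2+\mathbb H(\theta)}{1-\theta}\le C+\gamma .
\end{equation}
Fix $t,j$ and write $p=p_{t,j}$. Let $p^\circ$ be the product of its marginals, so that $D(p\|p^\circ)\le D(p\|\mu)\le C+\gamma/2$. Put $L_0=e^{2(C+2)/\theta}$. By \eqref{eq:tail}, the set $\{dp/dp^\circ>L_0\}$ has $p$-probability $\ell\le\theta/2$. Let $p^{\rm hi}$ and $p^{\rm lo}$ be $p$ conditioned on this set and on its complement. Then $p^{\rm lo}\le2L_0p^\circ$.

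Under a law $\PP$, let $J$ be uniform on $[M]$. Given $J=j$, generate independent triples $\xi_t=(\varphi_t,a_t^0,a_t^1)$ as follows. Draw $a_t^1\sim p^{\rm lo}$ and an independent bit $\varphi_t$ with mean $\ell/(1-\theta)\le\theta$. If $\varphi_t=1$, draw $a_t^0\sim p^{\rm hi}$ independently. Otherwise put $a_t^0=a_t^1$. With $b_t$ as in Lemma~\ref{lem:infl}, the point $a_t=a_t^{b_t}$ has law exactly $p_{t,j}$.

Let $\tilde\mu$ be the law of the same triple when the bit has mean $\theta$ and both $p^{\rm hi}$ and $p^{\rm lo}$ are replaced by $\mu$. Under $\tilde\mu$, the point $a_t$ has law $\mu$. Let $\iota_t$ be the log-density of $\xi_t$ given $J$ with respect to $\tilde\mu$, and put $\iota=\sum_t\iota_t$. We have
\[
\ell D(p^{\rm hi}\|\mu)+(1-\ell)D(p^{\rm lo}\|\mu)=D(p\|\mu)+\mathbb H(\ell).
\]
The chain rule therefore bounds $\E[\iota_t|J]$ by the left side of \eqref{eq:theta}. In particular, $\E|\iota_t|\le C+3$ by \eqref{eq:tail}.

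Let $\chi$ equal $1$ up to $n(C+2\gamma)$, equal $0$ from $n(C+3\gamma)$ on, and be linear in between. By \eqref{eq:tail}, $m:=\E\chi(\iota)\ge m_0:=\gamma/(2C+4\gamma)$. Put $\PP'=\chi(\iota)\PP/m$. The $b_t$ remain i.i.d.\ and independent of $\xi$ under $\PP'$. Define $\rho_t$ as in Lemma~\ref{lem:infl} under $\PP'$, choosing a version that is a $\pi$-density for every $(y,\xi_{-t})$. We shall use
\begin{equation}\label{eq:lip}
\E|\chi(\iota)-\chi(\iota-\iota_t)|\le K_0/n,\qquad K_0=(C+3)/\gamma .
\end{equation}

\paragraph{The first hypothesis of Lemma~\ref{lem:infl}.}
Put $\psi_t=(\rho_t-1)/(\rho_t+1)$ and $f_t=1+(\psi_t-\E_\pi\psi_t)/8$. This is a centered tuple $f^\xi$, and its $t$-th entry depends only on $\xi_{-t}$. For fixed $y$, the function $v=f_t-1$ satisfies $\E_\pi[\rho_tv]=\Delta(\rho_t)/8$ and $\E_\pi[\rho_tv^2]\le\E_\pi[(\rho_t+1)\psi_t^2]/32=\Delta(\rho_t)/32$. Since $1-1/f_t\ge v-2v^2$,
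\[
\frac1{16}\sum_t\E'\Delta(\rho_t(\cdot,y_t))\le\sum_t\E'[1-1/f_t(a_t)]\le\E'G_J(f^\xi)+2K_0/m_0 .
\]
For the second inequality, replace the weight $\chi(\iota)$ by $\chi(\iota-\iota_t)$, integrate over $a_t$ given $(J,\xi_{-t})$, and change the weight back, using \eqref{eq:lip} twice.

Under $\PP'$, the pair $(J,\xi)$ has density at most $e^{n(C+3\gamma)}/(Mm_0)$ with respect to counting measure times $\tilde\mu^n$. Since \eqref{eq:claim} fails for every $f^\xi$, we get $\PP'[G_J(f^\xi)\ge K+3]\le e^{-\gamma n}/m_0$. As $G_J\le n$, it follows that $\E'G_J(f^\xi)\le K+4$. The first hypothesis thus holds with $K_1=16(K+4+2K_0/m_0)$.

\paragraph{The second hypothesis.}
For $L\ge3$, let $\mathcal E_t=\{\rho_t(a_t^1)>L\}$ and $\beta_t(y)=\pi\{s:\rho_t(s,y)>L\}\le1/L$. Since $p^{\rm lo}\le2L_0p^\circ$,
\[
\PP[\mathcal E_t\mid J,\xi_{-t}]\le2L_0\,\E[\beta_t(y_t)\mid J,\xi_{-t}]\le2L_0/L .
\]
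Also, $\chi(\iota)\le\chi(\iota-\iota_t)+\iota_t^-/(\gamma n)$. Using \eqref{eq:big} and \eqref{eq:lip} for the first term below, and \eqref{eq:tail} and Cauchy--Schwarz for the second, we obtain
\begin{align*}
m\sum_t\PP'(\mathcal E_t)&\le2L_0\sum_t\E[\chi(\iota-\iota_t)\beta_t(y_t)]+\sum_t\frac{\E[\iota_t^-\mathbf 1_{\mathcal E_t}]}{\gamma n}\\
&\le\frac{2L_0}L(3K_1+K_0)+\frac2\gamma\sqrt{L_0/L}.
\end{align*}
This is at most $m_0/4$ for a suitable $L=L(C,\gamma,K)$.

\paragraph{The contradiction.}
Lemma~\ref{lem:infl} now gives $\ov(P'_{\sigma^ny^n},\pi^n\otimes P'_{y^n})\ge\omega$ with $\omega=\omega(C,\gamma,K)>0$. Under $\PP$, the output $y^n$ has density $\bar F$, so $mP'_{y^n}\le\bar F\nu^n$. Moreover, $mP'_{\sigma^ny^n}$ exceeds $F'_\sigma(y^n)\mu^n$ by total mass at most
\[
\PP\Big[\iota\le n(C+3\gamma),\ \prod_tu_{t,J}^{\sigma_t}(y_t)>\Theta\Big]\le\frac{e^{n(C+3\gamma)}}\Theta=e^{-\gamma n}.
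\]
Here we changed measure to $\tilde\mu^n$, under which the product has mean $1$, and used Markov's inequality. Hence $\E\,\Omega(\sigma)\ge m_0\omega-e^{-\gamma n}$. For $\lambda_0=(m_0\omega/4)^2$ this contradicts \eqref{eq:small}, which proves \eqref{eq:claim}.

\subsubsection{Step 5: Returning to the Messages.}
Take $f$ as in \eqref{eq:claim}. Let $\hat f_t(y,u)$ be the average of $f_t(s,y)$ over those $s\in\Sigma$ with $\hat u_t^s(y)=u$, or $1$ if there are none. Define the probes
\[
f_t^i(y)=\hat f_t(y,\hat u_t^i(y)),\qquad i\in\Sigma .
\]
By Jensen's inequality, the test $h(y,u)=u_j/\hat f_t(y,u)$ has mean value at most $\int f_t^{-1}dp_{t,j}$. Also, $\int u_{t,j}^i/f_t^i\,d\nu\le h[i]+2\tau$. Apply \eqref{eq:reg} to these $nM$ tests. Outside a fraction $nM\varepsilon\le1/2$ of $\Sigma$, we obtain
\[
g(f^i,x_j^i)\ge G_j(f)-3n\tau\ge G_j(f)-1\qquad\text{for all }j.
\]
Let $\mathcal J$ be the set of messages in $\Sigma$ for which this holds. Then \eqref{eq:claim} and (G) give (a).

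Finally, for any letter $x$ and position $t$, the test $\tilde w_x(y)\hat f_t(y,u)$ has value $\tW_xf_t^i$ at $i$. Its mean value is $1$ because $f$ is centered. By \eqref{eq:reg}, the probe $f^i$ reacts to $x$ for at most $n\varepsilon|\Sigma|\le2n\varepsilon|\mathcal J|$ messages. This is (b). \qed

\end{document}
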